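# A short proof of the Kuroda–Sakakihara convergence theorem for the ε-accelerated EM algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-accelerated EM algorithm of Kuroda and Sakakihara [2006. Comput. Statist. Data Anal. 51, 1549–1561] extrapolates from three consecutive EM iterates. Its authors proved that the extrapolated sequence has the same limit as a convergent EM sequence, assuming that each EM step multiplies the error by a scalar $\lambda\in(0,1)$ up to a quadratic remainder. In this paper, we prove their theorem in a few lines, with no auxiliary lemma and under a weaker assumption. The scalar may be replaced by any matrix that does not have the eigenvalue one, and the remainder need only be of smaller order than the error. The eigenvalue one may also be allowed if the EM sequence converges linearly. An example shows that convergence of the EM sequence and differentiability of the EM map at the limit are not sufficient by themselves.

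*Keywords:* EM algorithm; Vector ε algorithm; Convergence; Inversion in a sphere

## 1. Introduction

The EM algorithm of Dempster et al. (1977) is a standard method of likelihood maximization with incomplete data. It often needs many iterations, so it is natural to estimate its limit by extrapolation.

Wynn (1962) introduced the vector ε algorithm for extrapolating vector sequences. Kuroda and Sakakihara (2006) applied its lowest-order form to the EM iterates. Their main result, Theorem 1 of that paper, is that the new sequence converges to the limit of the EM sequence. They start from an expansion of the EM error with a scalar coefficient. Their proof establishes a lemma consisting of three asymptotic identities, uses it to expand a sum of two vector inverses, and then treats separately the coordinates that have already converged. Wang et al. (2008) continued the theoretical study of the algorithm, including its speed of convergence. Berlinet (2014) examined the geometry of the vector ε algorithm through the parallel sum of vectors.

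In this paper, we compute the length of the extrapolation step exactly, which makes an expansion of the inverses unnecessary. The length is the product of the norms of two first differences divided by the norm of the second difference. If the error recursion has a linearization without the eigenvalue one, the numerator is at most quadratic in the EM error and the denominator is at least linear in it. The step therefore tends to zero.

Both ingredients are classical. The length formula comes from the distance formula for inversion in a sphere. Linearizing the second difference is the usual way to analyze the scalar $\delta^2$ method of Aitken (1926); see Henrici (1964), and Saad (2025, Section 2.6) for linear vector iterations. Our contribution is to observe that these two facts give the whole theorem. We have not had access to the full text of Wang et al. (2008). Our detailed comparison is therefore with the 2006 proof, and we cannot exclude an overlap with the later one.

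Sections 2 and 3 define the algorithm. Section 4 states the results and checks that they contain the original theorem. Section 5 gives two examples concerning the assumptions. The complete proof of the theorem is Appendix A, and Appendix B proves an extension.

## 2. The vector ε algorithm

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean scalar product and norm on $\mathbb R^d$. The inverse of a vector $x\neq0$ is $[x]^{-1}=x/\|x\|^2$, so that

$$[-x]^{-1}=-[x]^{-1},\qquad \big\|[x]^{-1}\big\|=\frac1{\|x\|}. \tag{1}$$

For a sequence $\{\theta^{(t)}\}_{t\geqslant0}$ in $\mathbb R^d$, we write

$$u=\theta^{(t+1)}-\theta^{(t)},\qquad v=\theta^{(t+2)}-\theta^{(t+1)},$$

suppressing the dependence on $t$. The lowest-order extrapolation of the vector ε algorithm is

$$\dot\theta^{(t)}=\theta^{(t+1)}+\Big[[v]^{-1}-[u]^{-1}\Big]^{-1}. \tag{2}$$

By Eq. (1), this is Eq. (4) of Kuroda and Sakakihara (2006).

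If $u=0$ or $v=0$, we set $\dot\theta^{(t)}=\theta^{(t+1)}$. For a fixed-point iteration, this happens only when $\theta^{(t+1)}$ is already the limit. If $u=v\neq0$, then $\dot\theta^{(t)}$ is undefined. Our proof shows that, under the assumptions below, this occurs for at most finitely many $t$.

## 3. The ε-accelerated EM algorithm

Let $f(x|\theta)$ be the density of the complete data $X$, where $\theta\in\Theta\subseteq\mathbb R^d$, and let $y$ be the observed data. Starting from $\theta^{(0)}\in\Theta$, the algorithm repeats three steps.

*E-step:* Form $Q(\theta|\theta^{(t)})=E[\log f(X|\theta)\,|\,y,\theta^{(t)}]$.

*M-step:* Take a maximizer $\theta^{(t+1)}=M(\theta^{(t)})$ of $Q(\cdot\,|\theta^{(t)})$.

*ε-acceleration:* If $t\geqslant1$, obtain $\dot\theta^{(t-1)}$ from Eq. (2).

We call $M$ the EM map and $\{\theta^{(t)}\}_{t\geqslant0}$ the EM sequence. The extrapolated values are never fed back into the E- and M-steps.

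## 4. Convergence of the ε-accelerated EM algorithm

Let the EM sequence converge to $\theta^*$, and put $e^{(t)}=\theta^{(t)}-\theta^*$. A vector is called $\mathrm O(\|e^{(t)}\|)$ if its norm is at most $C\|e^{(t)}\|$ for a constant $C$ and all large $t$. It is called $\mathrm o(\|e^{(t)}\|)$ if $C$ can be replaced by a sequence tending to zero. We consider the condition

$$e^{(t+1)}=Ae^{(t)}+\mathrm o\big(\|e^{(t)}\|\big),\qquad t\to\infty, \tag{3}$$

where $A$ is a fixed $d\times d$ matrix. If $M$ is differentiable at $\theta^*$ with Jacobian matrix $J^*$, then $M(\theta^*)=\theta^*$ by continuity, and Eq. (3) holds with $A=J^*$ by the definition of the derivative.

**Theorem 1.** *Suppose that the EM sequence converges to $\theta^*$ and satisfies Eq. (3) with $I-A$ nonsingular. Then $\dot\theta^{(t)}$ is defined for all large $t$, and*

$$\dot\theta^{(t)}-\theta^*=\mathrm O\big(\|\theta^{(t)}-\theta^*\|\big).$$

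*In particular, the ε-accelerated sequence converges to $\theta^*$.*

**Proof.** See Appendix A.

Kuroda and Sakakihara (2006, Eqs. (6) and (7)) work with a convergent EM sequence for which

$$e^{(t+1)}=\lambda e^{(t)}+\mathrm O\big(\|e^{(t)}\|^2\big),\qquad \lambda=\lim_{t\to\infty}\frac{\|e^{(t+1)}\|}{\|e^{(t)}\|}\in(0,1), \tag{4}$$

where $\lambda$ is the largest eigenvalue of $J^*$. This gives Eq. (3) with $A=\lambda I$, so Theorem 1 contains their theorem in full. With $A=J^*$, it also covers every convergent EM sequence whose map is differentiable at the limit with $I-J^*$ nonsingular. Such a sequence need not satisfy Eq. (4), as Example 1 shows.

If only the case of Eq. (4) is wanted, the argument is shorter still. There $u=(\lambda-1)e^{(t)}+\mathrm o(\|e^{(t)}\|)$ and $v=\lambda(\lambda-1)e^{(t)}+\mathrm o(\|e^{(t)}\|)$. Hence $u$ and $v$ are eventually nonzero and $\|v\|/\|u\|\to\lambda$. The triangle inequality gives

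$$\big\|[v]^{-1}-[u]^{-1}\big\|\geqslant\frac1{\|v\|}-\frac1{\|u\|}=\frac{1-\lambda+\mathrm o(1)}{\|v\|}\to\infty,$$

and so $\dot\theta^{(t)}-\theta^{(t+1)}\to0$ by Eqs. (1) and (2).

One may also read the original theorem as assuming only differentiability of $M$ and linear convergence, with neither the scalar expansion nor a condition on the eigenvalues of $J^*$. The next statement covers that reading.

**Proposition 2.** *Theorem 1 remains true if the nonsingularity of $I-A$ is replaced by the condition that $\|e^{(t+1)}\|\leqslant q\|e^{(t)}\|$ for some $q\in(0,1)$ and all large $t$.*

**Proof.** See Appendix B.

## 5. Examples

The examples in this section explain the assumptions and are not used in the proofs. Both come from one model, in which the EM step is a proximal step (compare Chrétien and Hero, 2000).

Let $h\geqslant0$ be convex and differentiable on $\mathbb R^d$. Let $Y$ be a Bernoulli variable with success probability $\frac12\exp\{-h(\theta)\}$, and let $Z\sim N(\theta,I)$ be independent of $Y$. We observe $Y=1$, and $Z$ is missing. Up to additive constants, the observed log-likelihood is $-h(\theta)$ and $Q(\theta|\theta')=-h(\theta)-\frac12\|\theta-\theta'\|^2$. Thus $M(\theta')$ is the unique solution $\theta$ of

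$$\theta+\nabla h(\theta)=\theta'. \tag{5}$$

**Example 1** (*Failure of the scalar expansion*). Take $d=2$, $h(\theta)=\frac12\theta_1^2+\theta_2^2$ and $\theta^{(0)}=(1,1)$. Then $\theta^{(t)}=(2^{-t},3^{-t})$, $\theta^*=0$, $J^*=\operatorname{diag}(\frac12,\frac13)$ and $\lambda=\frac12$. We have

$$\big\|e^{(t+1)}-\lambda e^{(t)}\big\|=\tfrac16\,3^{-t},\qquad \|e^{(t)}\|^2\leqslant2\cdot4^{-t}.$$

Hence Eq. (4) fails, although $M$ is linear. Theorem 1 applies with $A=J^*$.

**Example 2** (*A sublinearly convergent EM sequence*). The $\delta^2$ method need not preserve convergence; see Lubkin (1952) and Tucker (1967). The same failure can occur for an EM sequence. Take $d=1$ and, for $k,t\geqslant0$, put

$$s_{2k}=\frac1{(k+1)^2},\qquad s_{2k+1}=\frac1{(k+1)^2+1},\qquad x_t=\sum_{j\geqslant t}s_j.$$

Both $s_t$ and $x_t$ decrease strictly to zero. Let $h(0)=0$, and let $h'$ be the odd function that satisfies $h'(x_{t+1})=s_t$, is affine on each $[x_{t+2},x_{t+1}]$ and has slope one on $[x_1,\infty)$. Then $h'$ is continuous and strictly increasing. By Eq. (5), the EM sequence started at $x_0$ is $\theta^{(t)}=x_t$. It converges to the unique maximum likelihood estimate $\theta^*=0$.

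Since $s_{t+j}/s_t\to1$ for each fixed $j$, we have $s_t/x_t\to0$, that is, $x_{t+1}/x_t\to1$. The map $M$ is odd and increasing, and $x_{t+2}/x_t\leqslant M(\theta)/\theta\leqslant1$ on $[x_{t+1},x_t]$. It is therefore differentiable at $0$ with $J^*=1$. However,

$$\dot\theta^{(2k)}=x_{2k+1}+\left(\frac1{s_{2k}}-\frac1{s_{2k+1}}\right)^{-1}=x_{2k+1}-1\to-1\neq\theta^*.$$

Thus the nonsingularity in Theorem 1 and the linear convergence in Proposition 2 cannot both be dropped.

## 6. Concluding remarks

In this paper, we derived the convergence theorem of Kuroda and Sakakihara (2006) from one linearization and the expansion of one squared norm. Their three-part lemma, their asymptotic expansion of the inverses and their coordinatewise analysis are not needed. For a convergent EM sequence, the proof assumes only Eq. (3) with $I-A$ nonsingular. It also shows that the extrapolation is eventually well defined and that its error is at most a constant multiple of the EM error.

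No other property of the EM algorithm is used, so the proof applies to any convergent sequence satisfying the same condition. We have not considered the separate question of when the extrapolated sequence converges strictly faster.

## Appendix A

**Proof of Theorem 1.** Write $e=e^{(t)}$. Applying Eq. (3) twice gives $e^{(t+2)}=A^2e+\mathrm o(\|e\|)$. Hence $e^{(t+1)}$, $u$ and $v$ are $\mathrm O(\|e\|)$, and

$$v-u=e^{(t+2)}-2e^{(t+1)}+e=(I-A)^2e+\mathrm o(\|e\|). \tag{6}$$

Since $(I-A)^2$ is nonsingular, there is a constant $m>0$ such that

$$\|v-u\|\geqslant m\|e\|\qquad\text{for all large }t. \tag{7}$$

Let $t$ be large. If $u=0$ or $v=0$, then $\dot\theta^{(t)}-\theta^{(t+1)}=0$. Otherwise $e\neq0$, because $u=\mathrm O(\|e\|)$, and

$$\big\|[v]^{-1}-[u]^{-1}\big\|^2=\frac1{\|v\|^2}-\frac{2\langle u,v\rangle}{\|u\|^2\|v\|^2}+\frac1{\|u\|^2}=\frac{\|v-u\|^2}{\|u\|^2\|v\|^2}.$$

This is positive by Eq. (7), so $\dot\theta^{(t)}$ is defined. By Eqs. (1), (2) and (7),

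$$\big\|\dot\theta^{(t)}-\theta^{(t+1)}\big\|=\frac{\|u\|\,\|v\|}{\|v-u\|}\leqslant\frac{\|u\|\,\|v\|}{m\|e\|}=\mathrm O(\|e\|).$$

In either case, adding $e^{(t+1)}$ gives $\dot\theta^{(t)}-\theta^*=\mathrm O(\|e\|)$, which tends to zero. $\square$

## Appendix B

**Proof of Proposition 2.** Appendix A uses nonsingularity only to obtain Eq. (7), so it suffices to prove that inequality. Fix an integer $k\geqslant1$ with $q^k\leqslant\frac13$, and put $S=I+A+\cdots+A^{k-1}$. Then $(I-A^k)^2=S^2(I-A)^2$. Iterating Eq. (3) and using Eq. (6), we get

$$e^{(t+2k)}-2e^{(t+k)}+e=(I-A^k)^2e+\mathrm o(\|e\|)=S^2(v-u)+\mathrm o(\|e\|).$$

For large $t$, the left-hand side has norm at least $(1-\frac23-\frac19)\|e\|=\frac29\|e\|$. Therefore $\|S^2(v-u)\|\geqslant\frac19\|e\|$ for all large $t$. Since $S$ is a fixed matrix, Eq. (7) follows. $\square$
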